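\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A Dimension-Free Formula for the Invariance Pressure of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }The invariance pressure per node of a discrete-time linear system with box constraints and disturbances of size $\eps$ is determined up to an error $O((\log1/\eps)^{-1/3})$ which does not depend on the number of nodes. We assume bounded matrix norms, Lipschitz costs at the nodes and robust invariance under full information, all with uniform constants. The pressure is the optimal average cost plus a regularized log-determinant of $z-A$, averaged over the unit circle. For networks converging in moments, the data rate at small disturbance levels is thus governed by the Brown measure of the limit operator. It can be positive although all eigenvalues are stable. On graphs of bounded degree with a deadbeat control of finite range, local feedback attains the same rate and cost. If the graph also has polynomial growth, each sensor only has to send its own quantized state modulo an integer.

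\section{Introduction}

This paper studies how much information and control effort are needed to keep a large linear network within prescribed bounds. Both are measured by invariance pressure, which Colonius, Cossich and Santana \cite{CCS1} introduced as a weighted version of invariance entropy; see Nair, Evans, Mareels and Moran \cite{NEMM} and Kawan \cite{Kawan} for the latter. They prove that the pressure can be realized by feedback, and they compute it for a class of linear systems. Their formula was extended in \cite{CCS2,CCS3}. On the control set of a controllable hyperbolic system in discrete time, the pressure of a potential $f$ is
\begin{equation}
\min f+\sum\nolimits_i\log^+|\mu_i|, \label{classical}
\end{equation}
where the $\mu_i$ are the eigenvalues of the system matrix $A$. The sum is the critical rate in the data-rate theorem, cf.\ Tatikonda and Mitter \cite{TM} and Nair and Evans \cite{NE}.

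These results concern one system at a time, and disturbances are either absent or only required to have a bounded effect. For large networks with fixed bounds, (\ref{classical}) can be far from the truth. In the chain of integrators
\[
x_{t+1,v}=x_{t,v}+x_{t,v-1}+4u_{t,v}+w_{t,v},\qquad v=1,\ldots,N,\quad x_{t,0}:=0,
\]
all eigenvalues equal $1$, so the sum vanishes. We will see that, at a small fixed disturbance level, a long chain needs about $0.466$ bits per node and time step.

Our main result (Theorem \ref{main}) replaces the eigenvalue sum by
\begin{equation}
\Psi_\eps(A):=\frac1{2N}\int_\T\log\det\big((z-A)(z-A)^*+\eps^2I\big)\,dz, \label{Psi}
\end{equation}
where $dz$ is normalized arc length on the unit circle $\T$. Consider linear systems with $N$ nodes, box constraints and disturbances of size $\eps$. Assume uniform bounds on the matrices and on the Lipschitz constants of the costs, and uniform robust invariance under full information. Then the pressure per node $P_\eps(f)$ satisfies
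\[
\big|P_\eps(f)-c(f)-\Psi_\eps(A)\big|\le C(\log1/\eps)^{-1/3}
\]
for small $\eps$, where $c(f)$ is the optimal average cost and $C$ does not depend on the system or on $N$. No normality, hyperbolicity or spatial invariance is needed.

The lower bound holds even for a central coder which knows the disturbances in advance. Nevertheless, on graphs of bounded degree with a deadbeat control of finite range, it is attained by local feedback (Theorem \ref{local}). This includes expander graphs. If the system matrices converge in moments, the rate tends to $\int\log^+|\zeta|\,d\nu(\zeta)$ as first $N\to\infty$ and then $\eps\to0$, where $\nu$ is the Brown measure of the limit (Theorem \ref{brown}). The same number appears without disturbances if $N$ tends to infinity before the time horizon does.

Data rates for networks of fixed size are studied by Matveev and Savkin \cite{MS} and by Kawan and Delvenne \cite{KD}. Rate-cost tradeoffs for stochastic systems are studied in \cite{KH,ACK}. I know of no earlier formula for the rate under hard constraints which is uniform in the dimension. Several ingredients are known in other settings. Integrals like (\ref{Psi}) occur as Gaussian information rates \cite{Gray} and in the regularization of non-normal spectra, where small random perturbations lead to the Brown measure \cite{Sniady}. That eigenvalues can mislead for large non-normal systems is a theme of \cite{TE}, and of \cite{JB} for vehicle platoons. Related determinants give the entropy of algebraic group actions \cite{LSW,LT}. Our coders combine ellipsoidal estimation \cite{BR}, decay of inverses of band matrices \cite{DMS}, ball growing \cite{Awerbuch} and modulo quantization \cite{Ord}. The device of sending information with controls of very small amplitude is taken from the linear examples in \cite{CCS1}.

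Section \ref{S2} defines the pressure of a network and the optimal cost. Section \ref{S3} collects properties of $\Psi_\eps$. The uniform formula is proved in Section \ref{S4}, and local feedback is constructed in Section \ref{S5}. Section \ref{S6} treats the limit of large networks and gives examples.

\section{Invariance pressure for networks\label{S2}}

In this section we describe the class of systems and define the pressure, first by spanning sets and then in relation to coders.

Let $V$ be a set of $N$ nodes and $Q=U=[-1,1]^V$. We consider
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in U,\quad\|w_t\|_\infty\le\eps, \label{sys}
\end{equation}
in $\R^V$, with initial states in $Q_0:=qQ$. A subsystem with several state variables is represented by several nodes, and $B$ may have zero columns. Potentials have the form $f(u)=\sum_vf_v(u_v)$, and $(S_nf)(\omega):=\sum_{t<n}f(u_t)$ for a control $\omega=(u_t)$.

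Fix constants $b\ge2$, $q\in(0,1]$ and $\kappa,\eps_1\in(0,1)$. We always assume the following.
\begin{itemize}
\item[(H1)] The operator norms $\|A\|_\infty$, $\|A\|_2$ and $\|B\|_\infty$ are at most $b$. Every $f_v$ is $b$-Lipschitz and satisfies $|f_v|\le b$.
\item[(H2)] There is a feedback, with $u_t$ a function of $x_0,\ldots,x_t$, which achieves $u_t\in\kappa U$ and $x_{t+1}\in\kappa Q$ for all $t\ge0$, all $x_0\in Q_0$ and all disturbances with $\|w_t\|_\infty\le\eps_1$.
\end{itemize}
Apart from the margin $\kappa$, (H2) only says that the invariance problem is solvable when communication is free. By linearity it has the following consequence, for every $s>0$:
\begin{equation}
\begin{array}{c}
\text{if }x_0=0\text{ and }\|w_t\|_\infty\le s\text{ for all }t,\text{ the rescaled feedback}\\
\text{achieves }\|x_t\|_\infty,\|u_t\|_\infty\le s/\eps_1\text{ for all }t.
\end{array}\label{scale}
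\end{equation}

The letter $C$ denotes positive numbers which depend only on the fixed constants. The threshold implicit in ``$\eps$ is small'' also depends only on them. We abbreviate
\[
\lambda:=\log(1/\eps),\qquad\vartheta:=\lambda^{-1/3}.
\]

\subsection{Spanning sets and coder-controllers}

\begin{definition}
A set $\mathcal S\subset U^n$ is \textbf{$(n,\eps)$-spanning} if for every $x_0\in Q_0$ and every disturbance sequence with $\|w_t\|_\infty\le\eps$ some $\omega\in\mathcal S$ yields $x_1,\ldots,x_n\in\operatorname{int}Q$. Put
\[
a_n^\eps(f):=\inf\Big\{\sum_{\omega\in\mathcal S}e^{(S_nf)(\omega)};\ \mathcal S\text{ is }(n,\eps)\text{-spanning}\Big\}.
\]
The \textbf{invariance pressure per node} is
\[
P_\eps(f):=\limsup_{n\to\infty}\frac1{nN}\log a_n^\eps(f).
\]
\end{definition}

For $q=1$ the number $NP_0(f)$ is the inner invariance pressure of \cite{CCS1}. For $\eps>0$ the control may depend on future disturbances, which is not allowed in the next definition.

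\begin{definition}
A \textbf{coder-controller} with period $\tau\in\mathbb N$ sends, at each time $k\tau$, a word from a prefix-free binary code, chosen in dependence on $x_0,\ldots,x_{k\tau}$. Each input $u_t$ is a function of the words sent up to time $t$. It is \textbf{$\eps$-admissible} if $u_t\in U$ and $x_{t+1}\in\operatorname{int}Q$ for all $t\ge0$, all $x_0\in Q_0$ and all disturbances of size at most $\eps$.
\end{definition}

We give each bit the length $\log2$. For an $\eps$-admissible coder-controller, let $R_n$ be the largest total length sent before time $n$, and let $J_n$ be the largest value of $S_nf$ that occurs. Its \textbf{rate} and \textbf{cost} are
\[
R:=\limsup_{n\to\infty}\frac{R_n}{nN},\qquad J:=\limsup_{n\to\infty}\frac{J_n}{nN}.
\]
The controls that it generates form an $(n,\eps)$-spanning set. By Kraft's inequality there are at most $e^{R_n}$ of them. Hence
\begin{equation}
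\log a_n^\eps(f)\le R_n+J_n\qquad\text{and}\qquad P_\eps(0)\le R. \label{kraft}
\end{equation}

\subsection{The optimal cost}

Let $\gamma_n$ be the minimum of $(S_nf)(\omega)$ over all undisturbed trajectories $x_0,\ldots,x_n\in Q$ with $\omega\in U^n$. This sequence is superadditive, so the \textbf{optimal average cost}
\[
c(f):=\lim_{n\to\infty}\frac{\gamma_n}{nN}=\sup_n\frac{\gamma_n}{nN}
\]
exists. If every $f_v$ is minimal at $0$, then $c(f)=f(0)/N$.

\begin{lemma}\label{cost}
(i) For every $m\in\mathbb N$ there is an infinite undisturbed trajectory in $Q$, starting at $0$ and with inputs in $U$, such that
\[
S_nf\le nNc(f)+CN(nm^{-1/2}+m)\quad\text{for all }n.
\]
(ii) If $\omega\in U^n$ yields $x_0,\ldots,x_n\in Q$ for some disturbance of size at most $\eps$, then
\[
(S_nf)(\omega)\ge nNc(f)-CN(\eps n+\sqrt n).
\]
\end{lemma}

\begin{proof}
Consider a trajectory in $Q$ with inputs in $U$ and disturbances of size at most $s$. Subtract the response (\ref{scale}) to these disturbances and divide by $1+s/\eps_1$. The result is an undisturbed trajectory in $Q$ with inputs in $U$, and each input has changed by at most $Cs$. We call this the correction of the trajectory.

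(i) Take a trajectory realizing $\gamma_m$ and multiply its states and inputs by $\min\{1,t/\sqrt m,(m-t)/\sqrt m\}$. This gives a trajectory from $0$ to $0$ with disturbances of size at most $m^{-1/2}$ and cost at most $\gamma_m+CN\sqrt m$. Repeat it periodically and correct it. Then
\[
S_nf\le\frac nm\gamma_m+CN(nm^{-1/2}+m).
\]
Since $\gamma_m\le mNc(f)$, assertion (i) follows. Letting $n\to\infty$ in the same inequality gives $\gamma_m\ge mNc(f)-CN\sqrt m$.

(ii) Correction shows $(S_nf)(\omega)\ge\gamma_n-CN\eps n$. Now use the last estimate with $m=n$.
\end{proof}

\section{Properties of the regularized determinant\label{S3}}

For a real $d\times d$ matrix $M$ define $\Psi_\eps(M)$ by (\ref{Psi}), with $d$ in place of $N$. By Jensen's formula,
\[
\Psi_0(M)=\frac1d\sum\nolimits_i\log^+|\mu_i|\ge0,
\]
and $\Psi_\eps(M)$ decreases to $\Psi_0(M)$ as $\eps\to0$. The first estimate below is a version of the argument of Craig and Simon \cite{CS}. It is the reason why constant factors in $\eps$ do not matter.

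\begin{lemma}\label{prop}
The following assertions hold.

(i) For $0<\eps<\eps'\le1$,
\[
0\le\Psi_{\eps'}(M)-\Psi_\eps(M)\le\log(2+\|M\|_2)\,\frac{\log(\eps'/\eps)}{\log(1/\eps)}.
\]

(ii) $\Psi_\eps(sM)\le\log s+\Psi_\eps(M)$ for $s\ge1$.

(iii) $\Psi_\eps(M^\tau)\le\tau\Psi_\eps(M)$ for $\tau\in\mathbb N$.

(iv) If complex square matrices $X,Y$ satisfy $\|X\|_2,\|Y\|_2\le\beta$ and $X-Y$ has rank at most $k$, then
\[
\big|\log\det(XX^*+\eps^2I)-\log\det(YY^*+\eps^2I)\big|\le k\log(1+\beta^2/\eps^2).
\]
\end{lemma}

\begin{proof}
(i) The function $g(t):=\Psi_{e^t}(M)$ is an average of functions $\frac12\log(s^2+e^{2t})$, so it is increasing and convex. Moreover $g\ge0$ and $g(0)\le\log(2+\|M\|_2)$. Compare $g$ with its chord over $[\log\eps,0]$.

(ii) By the Cauchy--Binet formula, $\det((z-M)(z-M)^*+\eps^2I)$ is a sum of squared moduli of polynomials in $z$. Hence its logarithm is subharmonic, and its mean over $|z|=1/s$ is at most its mean over $\T$. Factoring out $s^2$ from the matrix in $\Psi_\eps(sM)$ and using $\eps/s\le\eps$ gives the assertion.

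(iii) Let $z\in\T$ not be an eigenvalue of $M^\tau$. Let $\zeta_1,\ldots,\zeta_\tau$ be its $\tau$-th roots and put $Y_j:=(\zeta_j-M)^{-1}$. Partial fractions give
\[
Y:=(z-M^\tau)^{-1}=\frac1\tau\sum\nolimits_j\zeta_j^{1-\tau}Y_j,
\]
hence $YY^*\le\sum_jY_jY_j^*$. For positive semidefinite $E,E'$ one has $\det(I+E+E')\le\det(I+E)\det(I+E')$. Therefore
\[
\det(I+\eps^2YY^*)\le\prod\nolimits_j\det(I+\eps^2Y_jY_j^*).
\]
Multiply by $|\det(z-M^\tau)|^2=\prod_j|\det(\zeta_j-M)|^2$ and use the identity $\det(XX^*+\eps^2I)=|\det X|^2\det(I+\eps^2X^{-1}(X^{-1})^*)$. Then take logarithms and integrate over $z$.

(iv) The decreasingly ordered singular values satisfy $s_{i+k}(X)\le s_i(Y)$ and $s_{i+k}(Y)\le s_i(X)$.
\end{proof}

Next we attach an ellipsoid to $\Psi_\eps$ by means of the Riccati equation of the Kalman filter. For positive definite $\Sigma$ write $\|\xi\|_\Sigma^2:=\xi^*\Sigma^{-1}\xi$. The Cauchy--Schwarz inequality shows, for positive definite $\Pi$ and $\eta>0$, that
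\begin{equation}
\|Me+w\|^2_{M\Pi M^*+\eta^2I}\le\|e\|^2_\Pi+\eta^{-2}\|w\|_2^2. \label{sum}
\end{equation}

\begin{lemma}\label{ric}
Let $M$ be a real $d\times d$ matrix, $0<\eta\le1/5$ and $\Lambda\ge25(\|M\|_2^2+1)$. For positive semidefinite $Y$ put
\[
\mathcal R(Y):=25\big(M(I-(I+Y)^{-1})M^*+\eta^2I\big).
\]
Then $\mathcal R^k(0)$ converges to a fixed point $\Sigma$ of $\mathcal R$, with $25\eta^2I\le\Sigma\le\Lambda I$. Furthermore:

(i) $\|\Sigma-\mathcal R^k(0)\|_2\le\Lambda(1-25\eta^2/\Lambda)^k$.

(ii) $\frac12\log\det(I+\Sigma)\le d\,\Psi_{5\eta}(5M)$.

(iii) If $\|\xi\|_\Sigma\le\sqrt d$, $\|\hat\xi\|_\Sigma\le3\sqrt d$, $\|\xi-\hat\xi\|_\infty\le1$ and $\|w\|_\infty\le\eta$, then
\[
\|M(\xi-\hat\xi)+w\|_\Sigma\le\sqrt d.
\]

(iv) If $\|\xi\|_\Sigma\le\sqrt d$ and $\|y-\xi\|_\infty\le1/2$, then $\|y\|^2_{I+\Sigma}\le2d$.
\end{lemma}

\begin{proof}
The map $\mathcal R$ is monotone and takes values between $25\eta^2I$ and $\Lambda I$. Hence the iterates of $0$ increase to a fixed point $\Sigma$.

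(i) For $t\in[0,1]$ we have $t\Sigma(I+t\Sigma)^{-1}\ge t\Sigma(I+\Sigma)^{-1}$, and so
\[
\mathcal R(t\Sigma)\ge t\Sigma+(1-t)25\eta^2I\ge\big(t+(1-t)25\eta^2/\Lambda\big)\Sigma.
\]
Induction gives $\mathcal R^k(0)\ge(1-(1-25\eta^2/\Lambda)^k)\Sigma$.

(ii) Put $E:=5M(I+\Sigma)^{-1}$. Expanding both sides and using $\mathcal R(\Sigma)=\Sigma$, one finds for $z\in\T$
\[
(z-5M)(z-5M)^*+25\eta^2I=(z-E)(I+\Sigma)(z-E)^*.
\]
The assertion follows since $\int_\T\log|\det(z-E)|\,dz\ge0$.

(iii) Let $\Pi:=(\Sigma^{-1}+I)^{-1}$, so that $\Sigma=25(M\Pi M^*+\eta^2I)$. The error $e=\xi-\hat\xi$ satisfies $\|e\|_\Pi^2=\|e\|_\Sigma^2+\|e\|_2^2\le17d$. By (\ref{sum}), $\|Me+w\|_\Sigma^2\le18d/25$.

(iv) Apply (\ref{sum}) with $I$, $\Sigma$ and $1$ in place of $M$, $\Pi$ and $\eta$.
\end{proof}

\section{The uniform formula\label{S4}}

We begin with the lower bounds. The second one will be needed in Section \ref{S6}.

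\begin{proposition}\label{lower}
(i) For small $\eps>0$,
\[
\liminf_{n\to\infty}\frac1{nN}\log a_n^\eps(f)\ge c(f)+\Psi_\eps(A)-C\vartheta.
\]
(ii) For all $n\in\mathbb N$,
\[
\log a_n^0(f)\ge nNc(f)+\tfrac12\log\det\big(I+A^n(A^n)^*\big)-CN\sqrt n.
\]
\end{proposition}

\begin{proof}
It suffices to consider finite spanning sets $\mathcal S$ in which every control is used. Lemma \ref{cost}(ii) then bounds each summand of $a_n^\eps(f)$ from below, and it remains to estimate $\#\mathcal S$. Let $X$ be a Gaussian vector in $\R^d$ with covariance $\Gamma$ and arbitrary mean. For $\beta>0$,
\begin{equation}
\mathbb P(\|X\|_\infty\le1)\le e^{\beta d/2}\,\mathbb E\,e^{-\beta\|X\|_2^2/2}\le e^{\beta d/2}\det(I+\beta\Gamma)^{-1/2}. \label{gauss}
\end{equation}

(i) Let $x_0=0$, and let the $w_{t,v}$ be independent centered Gaussian variables with standard deviation $\eps/\lambda$. For small $\eps$, all $nN$ of them lie in $[-\eps,\eps]$ with probability at least $e^{-nN/\lambda}$. Let $\mathcal D$ be the $n\times n$ block matrix with $I$ on the diagonal and $-A$ directly below it. For a fixed control, $(x_1,\ldots,x_n)$ is the sum of a constant vector and $\mathcal D^{-1}(w_0,\ldots,w_{n-1})$. Apply (\ref{gauss}) with $\beta=1/\lambda$ and sum over $\mathcal S$. Since $\det\mathcal D=1$, we obtain
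\[
\log\#\mathcal S\ge\tfrac12\log\det(\mathcal D\mathcal D^*+s^2I)-2nN/\lambda,\qquad s:=\eps\lambda^{-3/2}.
\]
Inserting $-A$ in the upper right corner changes $\mathcal D$ by a matrix of rank at most $N$. The resulting block circulant matrix is unitarily equivalent to $\bigoplus_{z^n=1}(I-zA)$. By Lemma \ref{prop}(iv) and convergence of Riemann sums,
\[
\frac1{2nN}\log\det(\mathcal D\mathcal D^*+s^2I)\to\Psi_s(A)\quad\text{as }n\to\infty.
\]
Finally, $\Psi_s(A)\ge\Psi_\eps(A)-C(\log\lambda)/\lambda$ by Lemma \ref{prop}(i).

(ii) Let $x_0$ be centered Gaussian with covariance $q^2I$. It lies in $Q_0$ with probability at least $e^{-N}$. Apply (\ref{gauss}) to $x_n$ with $\beta=q^{-2}$ and sum over $\mathcal S$.
\end{proof}

\begin{proposition}\label{upper}
For small $\eps>0$ there is an $\eps$-admissible coder-controller such that for all $n$
\[
R_n\le nN(\Psi_\eps(A)+C\vartheta)+CN\lambda,\qquad J_n\le nN(c(f)+C\vartheta)+CN\lambda.
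\]
\end{proposition}

\begin{proof}
Put
\begin{equation}
\tau:=\lceil\sqrt\lambda\,\rceil,\qquad\delta:=b^{-2\tau},\qquad\eta:=2\eps b^{3\tau},\qquad M:=A^\tau. \label{par}
\end{equation}
For small $\eps$ we have $5\eta\le1$. Parts (ii), (iii) and (i) of Lemma \ref{prop}, in this order, give
\begin{equation}
\Psi_{5\eta}(5M)\le\log5+\tau\Psi_{5\eta}(A)\le\tau\Psi_\eps(A)+C. \label{block}
\end{equation}
We proceed in three steps.

\underline{Step 1:} We define the inputs. The first word describes a point $\hat x\in Q_0$ with $\|x_0-\hat x\|_\infty\le\eps$. This needs length at most $CN\lambda$. The word sent at time $k\tau$, $k\ge1$, will determine a vector $\hat\xi^k\in\R^V$. The input is $u_t=\bar u_t+u_t^0+u_t^1$, with the following three parts.

(a) The reference $(\bar x_t,\bar u_t)$ rests at $0$ until time $\tau$. From then on it is $1-1/\tau$ times the trajectory from Lemma \ref{cost}(i) with $m=\tau^2$.

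(b) The pair $(z_t^0,u_t^0)$ is an undisturbed trajectory from $\hat x$ with $\|u_t^0\|_\infty\le\kappa\rho^t$ and $\|z_{t+1}^0\|_\infty\le\kappa\rho^{t+1}$, where $\rho:=(1+\eps_1/2b)^{-1}$. To obtain it, run the feedback of (H2) from $\hat x$ against the disturbances $(\rho^{-1}-1)(Ax_t+Bu_t)$, which have size at most $\eps_1$. Then multiply the states and inputs by $\rho^t$.

(c) Put $p_{k\tau}:=\delta\hat\xi^k$ for $k\ge1$, and $p_t:=0$ at all other times. Let $z_0^1=0$ and $z_{t+1}^1=Az_t^1+Bu_t^1+p_{t+1}$, where $u_t^1$ is given by the feedback (\ref{scale}) with $s=3b^\tau\delta$.

The remainder $e_t:=x_t-\bar x_t-z_t^0-z_t^1$ satisfies $e_{t+1}=Ae_t+w_t-p_{t+1}$. Define
\[
\xi^k:=(e_{k\tau}+p_{k\tau})/\delta,\qquad k\ge1.
\]
The coder can compute $\xi^k$ from $x_{k\tau}$ and the earlier words. Since $\sum_{j<\tau}b^j\le b^\tau$, we have
\begin{equation}
\|\xi^1\|_\infty\le\eta,\qquad\xi^{k+1}=M(\xi^k-\hat\xi^k)+\tilde w^k,\qquad\|\tilde w^k\|_\infty\le\eta/2. \label{rec}
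\end{equation}

\underline{Step 2:} We show that admissibility and the bound for $J_n$ follow from
\begin{equation}
\|\xi^k-\hat\xi^k\|_\infty\le1\quad\text{for all }k\ge1. \label{acc}
\end{equation}
Indeed, (\ref{rec}) and (\ref{acc}) give $\|\xi^k\|_\infty\le2b^\tau$ and $\|\hat\xi^k\|_\infty\le3b^\tau$. Hence $e_t$, $z_t^1$ and $u_t^1$ have size at most $Cb^{-\tau}$. The inputs $u_0,\ldots,u_{\tau-1}$ and the states $x_1,\ldots,x_\tau$ therefore have size at most $\kappa+Cb^{-\tau}<1$. From time $\tau$ on, states and inputs differ from the reference by at most $\rho^\tau+Cb^{-\tau}<1/\tau$. Thus the coder-controller is admissible. Lemma \ref{cost}(i) and the Lipschitz bound for the $f_v$ give
\[
J_n\le nN(c(f)+C/\tau)+CN\tau^2.
\]

\underline{Step 3:} We choose the code. Let $\Sigma$ be given by Lemma \ref{ric} for $M$ and $\eta$, and put $\Gamma:=I+\Sigma$. We maintain the condition $\|\xi^k\|_\Sigma\le\sqrt N$, which holds for $k=1$ because $\Sigma\ge25\eta^2I$.

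The coder sends the vector $y\in\mathbb Z^V$ obtained by rounding the coordinates of $\xi^k$. The controller takes for $\hat\xi^k$ the point of the box $y+[-\frac12,\frac12]^V$ with the smallest norm $\|\cdot\|_\Sigma$. This box contains $\xi^k$. Hence (\ref{acc}) holds and $\|\hat\xi^k\|_\Sigma\le\sqrt N$, and Lemma \ref{ric}(iii) gives $\|\xi^{k+1}\|_\Sigma\le\sqrt N$.

By Lemma \ref{ric}(iv), $\|y\|_\Gamma^2\le2N$. Since $\Gamma\ge I$, the unit cubes centered at all such integer points lie in the ellipsoid $\{\|\cdot\|_\Gamma\le2\sqrt N\}$. Its volume is at most $C^N(\det\Gamma)^{1/2}$. By Lemma \ref{ric}(ii) and (\ref{block}), it suffices to use words of length
\begin{equation}
\tfrac12\log\det\Gamma+CN\le\tau N\Psi_\eps(A)+CN. \label{length}
\end{equation}
Since $1/\tau\le\vartheta$, the bound for $R_n$ follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
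There are $C,\eps_0>0$, depending only on $b,q,\kappa,\eps_1$, such that every system (\ref{sys}) and potential satisfying (H1) and (H2), with any number of nodes, obey
\[
\big|P_\eps(f)-c(f)-\Psi_\eps(A)\big|\le C(\log1/\eps)^{-1/3}\quad\text{for }0<\eps\le\eps_0.
\]
Every $\eps$-admissible coder-controller has $R\ge\Psi_\eps(A)-C\vartheta$ and $J\ge c(f)-C\vartheta$. There is one with
\begin{equation}
R\le\Psi_\eps(A)+C\vartheta\qquad\text{and}\qquad J\le c(f)+C\vartheta. \label{opt}
\end{equation}
\end{theorem}

\begin{proof}
The formula and (\ref{opt}) follow from Propositions \ref{lower}(i) and \ref{upper} together with (\ref{kraft}). The lower bound for $R$ follows from (\ref{kraft}) and the formula for $f=0$. The lower bound for $J$ is Lemma \ref{cost}(ii).
\end{proof}

\begin{remark}
The assertions on coder-controllers remain valid if a nonlinear term $g(x_t,u_t)$ with $\|g\|_\infty\le\eps/2$ on $Q\times U$ is added to (\ref{sys}). In fact, a coder-controller which is $2\eps$-admissible for the linear system is $\eps$-admissible for the nonlinear one. Conversely, one which is $\eps$-admissible for the nonlinear system is $\eps/2$-admissible for the linear one, since the disturbance can cancel $g$. By Lemma \ref{prop}(i), $\Psi_{2\eps}(A)-\Psi_{\eps/2}(A)\le C/\lambda$.
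\end{remark}

\section{Local feedback\label{Section5}\label{S5}}

The coder of Section \ref{S4} sees the whole network. In this section we show that (\ref{opt}) can be achieved when every node measures only its own state and hears only nearby nodes.

Let $V$ be the vertex set of a graph. A matrix has \textbf{range} $r$ if its entries vanish for all pairs of nodes at distance greater than $r$. We fix a further constant $\ell\in\mathbb N$ and assume:
\begin{itemize}
\item[(H3)] All degrees are at most $b$, and $A$ has range $1$. There are matrices $G_0,\ldots,G_{\ell-1}$ of range $\ell$ such that the matrices $X_0:=I$, $X_{j+1}:=AX_j+BG_j$ satisfy $X_\ell=0$ and
\[
q\|G_j\|_\infty\le\kappa,\qquad q\|X_{j+1}\|_\infty\le\kappa\qquad(0\le j<\ell).
\]
\end{itemize}
We put $G_j=X_j=0$ for $j\ge\ell$. Thus the inputs $G_jx$ steer $x$ to the origin in $\ell$ steps. This is a form of the localizability used in \cite{WMD}. It holds, for example, if $A$ has range $1$, the degrees are at most $b$, and $B=\gamma I$ with $\kappa\gamma\ge\|A\|_\infty$ and $\gamma>0$.

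\begin{definition}
A coder-controller is \textbf{local with range $r$} if the nodes are divided into at most $r$ ordered classes and the following holds. At time $k\tau$ each node $v$ sends a word from its own prefix-free code. This word depends only on $k$, on $x_{k\tau,v}$, and on the words sent at the same time by nodes of earlier classes within distance $r$. For $k\tau\le t<(k+1)\tau$, the input $u_{t,v}$ depends only on $t$ and on the words sent at time $k\tau$ within distance $r$ of $v$.

It is \textbf{modular} if no word depends on another word and if, for $k\ge1$, node $v$ sends with a fixed number of bits the residue
\[
\operatorname{round}\big((x_{k\tau,v}-\bar x_{k\tau,v})/\delta_v\big)\bmod m_v.
\]
Here $\delta_v>0$, $m_v\in\mathbb N$ and the reference $\bar x$ are prescribed.
\end{definition}

The rate counts the words of all nodes. Note that neither the sensors nor the controllers remember earlier words.

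\begin{theorem}\label{local}
Assume (H1)--(H3), and let $\eps>0$ be small.

(i) There is an $\eps$-admissible local coder-controller satisfying (\ref{opt}) whose range depends only on $\eps$ and the fixed constants.

(ii) Suppose also that every ball of radius $r$ in the graph has at most $(1+r)^D$ nodes, and count $D$ among the fixed constants. Then there is an $\eps$-admissible modular local coder-controller satisfying (\ref{opt}), with range at most $(\log1/\eps)^C$.
\end{theorem}

\begin{proof}
We use the parameters (\ref{par}) and may assume $\tau\ge\ell$. At time $0$ each node sends its coordinate of $\hat x$. In Step 1 of the proof of Proposition \ref{upper} we replace (b) and (c) by
\[
z_t^0=X_t\hat x,\quad u_t^0=G_t\hat x,\qquad z^1_{k\tau+j}=\delta X_j\hat\xi^k,\quad u^1_{k\tau+j}=\delta G_j\hat\xi^k\quad(0\le j<\tau).
\]
Then (\ref{rec}) and the conclusions of Step 2 remain valid. Since $X_\tau=0$, we now have
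\[
\xi^k=(x_{k\tau}-\bar x_{k\tau})/\delta,
\]
so node $v$ knows $\xi_v^k$. It remains to find local codes and estimates which achieve (\ref{acc}). We omit the index $k$.

\underline{Step 1:} We construct the code for (i). Let $\Sigma$, $\Gamma$ and $y$ be as before, with $\Lambda:=25(b^{2\tau}+1)$. Call a family of matrices \emph{quasi-local} if their norms are bounded and, for every $\gamma>0$, they can be approximated within $\gamma$ in $\|\cdot\|_2$ by matrices of a common range. The bound and the range may depend only on $\gamma$, $\eps$ and the fixed constants.

This property is preserved under sums, products, adjoints and passage to submatrices. By the Neumann series it is also preserved under inversion of positive definite matrices whose spectra lie in a fixed compact subinterval of $(0,\infty)$. Since $M$ has range $\tau$, Lemma \ref{ric}(i) shows that $\Sigma$ is quasi-local. Hence so are $\Sigma^{-1}$ and, uniformly over disjoint sets $E,F\subset V$, the matrices
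\[
\Gamma_{EF}\Gamma_{FF}^{-1}\qquad\text{and}\qquad\Gamma_{EE}-\Gamma_{EF}\Gamma_{FF}^{-1}\Gamma_{FE}.
\]
Choose $r_0$ such that every Schur complement of the second kind is within $1/2$ of a matrix of range $r_0$. By greedy coloring, divide $V$ into classes $V_1,\ldots,V_\chi$, with $\chi\le b^{r_0+1}$, such that distinct nodes of one class have distance greater than $r_0$.

For $E=V_i$ and $F=F_i:=V_1\cup\dots\cup V_{i-1}$, denote the two matrices above by $L_i$ and $\Gamma_i$. Block elimination gives $\Gamma_i\ge I$ and
\begin{equation}
\det\Gamma=\prod\nolimits_i\det\Gamma_i,\qquad\|y\|_\Gamma^2=\sum\nolimits_i\|y_{V_i}-L_iy_{F_i}\|^2_{\Gamma_i}. \label{chol}
\end{equation}
A matrix of range $r_0$ on $V_i$ is diagonal. So $\Gamma_i$ is within $1/2$ of a diagonal matrix. Write twice this matrix as $\operatorname{diag}(\sigma_v^2)$ with $\sigma_v>0$. Then
\[
\Gamma_i\le\operatorname{diag}(\sigma_v^2)\le3\Gamma_i,\qquad\sigma_v\ge1,\qquad\prod\nolimits_v\sigma_v^2\le3^N\det\Gamma.
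\]
Now that $\chi$ is bounded, choose matrices $\tilde L_i$ of a common range $r_1$ with $\|\tilde L_i-L_i\|_2^2\le1/(\chi(1+\Lambda))$. For $v\in V_i$ let $\pi_v:=(\tilde L_iy_{F_i})_v$. From (\ref{chol}), $\|y\|_2^2\le(1+\Lambda)\|y\|_\Gamma^2$ and $\|y\|_\Gamma^2\le2N$, we get
\begin{equation}
\sum\nolimits_v(y_v-\pi_v)^2/\sigma_v^2\le4\|y\|_\Gamma^2\le8N. \label{innov}
\end{equation}
Node $v$ sends the integer $n_v:=y_v-\operatorname{round}(\pi_v)$. By induction over the classes, $\pi_v$ is determined by the words of earlier classes within distance $\chi r_1$, and $y_v$ by these words and $n_v$.

Since $\sum_{n\in\mathbb Z}\sigma_v^{-1}(1+|n|/\sigma_v)^{-2}\le3$, there is a prefix-free code in which $n$ has length at most
\[
\log\sigma_v+2\log(1+|n|/\sigma_v)+\log6.
\]
By (\ref{innov}) and the Cauchy--Schwarz inequality, the total length is at most $\frac12\log\det\Gamma+CN$. Thus (\ref{length}) applies.

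\underline{Step 2:} We construct the estimate for (i). Choose a symmetric matrix $H$ of bounded range with $\frac12\Sigma^{-1}\le H\le2\Sigma^{-1}$. Let $\xi^\circ$ minimize $\zeta^*H\zeta$ over the box $y+[-\frac12,\frac12]^V$. The box contains $\xi$, so
\[
\|\xi^\circ\|_\Sigma\le2\|\xi\|_\Sigma\le2\sqrt N.
\]
The point $\xi^\circ$ is a fixed point of the map which sends $\zeta$ to the Euclidean projection of $\zeta-\frac{25}2\eta^2H\zeta$ onto the box. This map contracts Euclidean distances by the factor $1-25\eta^2/(4\Lambda)$. The projection acts on each coordinate separately, so the map has bounded range.

Start from $y$. After a number of iterations depending only on $\eta$ and $\Lambda$, we reach a point $\hat\xi$ of the box with $\|\hat\xi-\xi^\circ\|_2\le5\eta\sqrt N$. Then $\|\hat\xi\|_\Sigma\le3\sqrt N$ and (\ref{acc}) holds. Lemma \ref{ric}(iii) again preserves the condition $\|\xi\|_\Sigma\le\sqrt N$. Each $\hat\xi_v$ depends only on the coordinates of $y$ within a bounded distance of $v$. This proves (i).

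\underline{Step 3:} For (ii) we first divide the graph into clusters and a separating set $Z$. Let $V'$ be the set of nodes not yet removed, initially $V$. Pick $v\in V'$ and let $n_j$ be the number of nodes of $V'$ within distance $j\tau$ of $v$. Take the least $j\ge0$ with $n_{j+1}\le(1+1/\lambda)n_j$. The nodes counted by $n_j$ form a cluster, and the next $n_{j+1}-n_j$ nodes are put into $Z$. Remove all of them and repeat.

Minimality of $j$ gives $(1+1/\lambda)^j\le(1+j\tau)^D$, hence $j\le C\lambda^2$. Thus every cluster has diameter and cardinality at most $\lambda^C$. Distinct clusters have distance greater than $\tau$, and $\#Z\le N/\lambda$.

A node $v\in Z$ quantizes $\xi_v$ with step $\eta b^{-\tau}$, and $\hat\xi_v$ is the quantized value. Since $|\xi_v|\le2b^\tau$, the modulus $m_v=\lceil8/\eps\rceil$ suffices to recover it. These words have total length at most $CN$.

The matrix $M$ has no entries between distinct clusters. Hence, on a cluster $W$ with $d$ nodes, (\ref{rec}) becomes
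\[
\xi_W^{k+1}=M_{WW}(\xi_W^k-\hat\xi_W^k)+w',\qquad\|w'\|_\infty\le\eta.
\]
Let $\Sigma_W$ be given by Lemma \ref{ric} for $M_{WW}$ and $\eta$. We maintain $\|\xi_W\|_{\Sigma_W}\le\sqrt d$, so the rounded vector satisfies $\|y_W\|^2_{I+\Sigma_W}\le2d$.

Order the nodes of $W$, and apply (\ref{chol}) to $I+\Sigma_W$ with classes consisting of single nodes. This gives numbers $\sigma_v\ge1$ with $\prod_{v\in W}\sigma_v^2=\det(I+\Sigma_W)$ such that $y_v$ is within $\sigma_v\sqrt{2d}$ of a linear function of its predecessors. Consequently the residues of the $y_v$ modulo
\[
m_v:=\lfloor2\sigma_v\sqrt{2d}\rfloor+1
\]
determine $y_W$, one coordinate after another. Let $\hat\xi_W$ minimize $\|\cdot\|_{\Sigma_W}$ over $y_W+[-\frac12,\frac12]^W$. Then (\ref{acc}) holds, and Lemma \ref{ric}(iii) preserves the bound on $\xi_W$. This coder-controller is modular and has range at most $\lambda^C$.

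\underline{Step 4:} It remains to bound the rate in (ii). Let $M'$ arise from $M$ by replacing the rows and columns in $Z$ by zero. It is block diagonal, with the blocks $M_{WW}$ and a zero block, and $M-M'$ has rank at most $2N/\lambda$. By Lemma \ref{ric}(ii), Lemma \ref{prop}(iv) and (\ref{block}),
\[
\sum_W\tfrac12\log\det(I+\Sigma_W)\le N\Psi_{5\eta}(5M')\le N\Psi_{5\eta}(5M)+CN\le\tau N\Psi_\eps(A)+CN.
\]
In the clusters, $\log m_v\le\log\sigma_v+C\log\lambda$. Hence the total length per period is at most $\tau N\Psi_\eps(A)+CN\log\lambda$. Since $(\log\lambda)/\tau\le C\vartheta$, the proof is complete.
\end{proof}

\section{The limit of large networks\label{S6}}

Let $a$ be an element of a von Neumann algebra with a faithful normal tracial state $\tr$. We use two facts, cf.\ \cite{FK,Brown,HS}. First, $\tr\log|xy|=\tr\log|x|+\tr\log|y|$ holds in $[-\infty,\infty)$, and $\tr\log|x^*|=\tr\log|x|$. Second, there is a unique compactly supported probability measure $\nu_a$ on $\mathbb C$, the \textbf{Brown measure}, with
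\[
\tr\log|z-a|=\int\log|z-\zeta|\,d\nu_a(\zeta)\quad\text{for all }z\in\mathbb C.
\]
For a matrix it is the distribution of the eigenvalues. By Fubini's theorem and Jensen's formula,
\begin{equation}
h(a):=\int\log^+|\zeta|\,d\nu_a(\zeta)=\int_\T\tr\log|z-a|\,dz. \label{h}
\end{equation}

Matrices $A_i$ \textbf{converge in moments} to $a$ if the normalized trace of every word in $A_i,A_i^*$ converges to the trace of the same word in $a,a^*$. Every sequence with $\|A_i\|_2\le b$ has a subsequence which converges in this sense. For matrices of range $1$ on graphs of bounded degree, the moments depend only on the statistics of finite neighborhoods in the weighted graph.

\begin{theorem}\label{brown}
Consider systems with $N_i$ nodes and potentials $f^i$ which satisfy (H1) and (H2) with common constants. Suppose that their matrices $A_i$ converge in moments to $a$. Then
\begin{align*}
&\text{(i)}&&\lim_{\eps\to0}\limsup_{i\to\infty}\big|P_\eps(f^i)-c(f^i)-h(a)\big|=0,\\
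&\text{(ii)}&&\lim_{n\to\infty}\limsup_{i\to\infty}\Big|\frac1{nN_i}\log a_n^0(f^i)-c(f^i)-h(a)\Big|=0.
\end{align*}
For each single system, on the other hand, $P_0(f^i)=c(f^i)+\Psi_0(A_i)$. Moreover, $\limsup_i\Psi_0(A_i)\le h(a)$.
\end{theorem}

\begin{proof}
For $\eps>0$, uniform approximation of the logarithm by polynomials shows that
\[
\Psi_\eps(A_i)\to\Psi_\eps(a):=\frac12\int_\T\tr\log\big((z-a)(z-a)^*+\eps^2\big)\,dz.
\]
By monotone convergence and (\ref{h}), $\Psi_\eps(a)$ decreases to $h(a)$ as $\eps\to0$. Now (i) follows from Theorem \ref{main}, and the last assertion follows from $\Psi_0\le\Psi_\eps$.

For the upper bound in (ii), use $a_n^0\le a_n^\eps$, (\ref{kraft}) and Proposition \ref{upper} to get
\[
\frac1{nN_i}\log a_n^0(f^i)-c(f^i)\le\Psi_\eps(A_i)+C\vartheta+C\lambda/n.
\]
Let $i\to\infty$, then $n\to\infty$, and then $\eps\to0$.

For the lower bound, note that $(z-a^n)(z-a^n)^*\le2(1+a^n(a^n)^*)$ for $z\in\T$. The factorization $z-a^n=\pm\prod_{\zeta^n=z}(\zeta-a)$ and (\ref{h}) give $h(a^n)=nh(a)$. Since the logarithm is operator monotone,
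\[
\lim_{i\to\infty}\frac1{2N_i}\log\det\big(I+A_i^n(A_i^n)^*\big)=\tfrac12\tr\log\big(1+a^n(a^n)^*\big)\ge nh(a)-\tfrac12\log2.
\]
Proposition \ref{lower}(ii) now proves (ii). Applied to a constant sequence, (ii) gives the formula for $P_0$.
\end{proof}

Thus the classical eigenvalue sum describes the limit in which the horizon grows, or the disturbance vanishes, before the network grows. The following examples evaluate $h(a)$ and show that the opposite order can give a larger rate.

\begin{example}
Consider a spatially invariant system on $\mathbb Z^d$, as in \cite{BPD}, with $p$ nodes per site and couplings of finite range. Let $\hat A(\zeta)$, $\zeta\in\T^d$, be its $p\times p$ symbol. The restrictions to growing cubes and to growing tori both converge in moments to the operator of multiplication by $\hat A$. If they satisfy (H1) and (H2) uniformly, the limiting rate per site is
\[
p\,h(a)=\int_{\T^{d+1}}\log\big|\det(z-\hat A(\zeta))\big|\,dz\,d\zeta.
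\]
This is the logarithmic Mahler measure of the characteristic polynomial of the network, for either boundary condition.
\end{example}

\begin{example}
Let $\alpha\ne0$ and $\beta>0$, and consider the chain
\[
x_{t+1,v}=\alpha x_{t,v}+\beta x_{t,v-1}+2(|\alpha|+\beta)u_{t,v}+w_{t,v},\qquad v=1,\ldots,N,
\]
with $x_{t,0}:=0$. Assumptions (H1)--(H3) hold with $q=\ell=1$ and $\kappa=3/4$, uniformly in $N$. Here
\[
P_0(0)=\log^+|\alpha|,\qquad h(a)=\int_\T\log\max\{|z-\alpha|,\beta\}\,dz.
\]
For $\alpha=1/2$ and $\beta=1$ all eigenvalues are stable, but $h(a)>0$. For $\alpha=\beta=1$, $h(a)$ is the Mahler measure of $1+x+y$. By Smyth \cite{Smyth} it equals $\frac{3\sqrt3}{4\pi}L(2,\chi_{-3})=0.3230\ldots$, which is about $0.466$ bits.

Since Theorem \ref{main} is uniform in $N$, it also describes the transition between the two values. We claim that for every $s>0$
\begin{equation}
\lim_{N\to\infty}P_{e^{-sN}}(0)=\int_\T\log\max\{|z-\alpha|,\beta e^{-s}\}\,dz. \label{cross}
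\end{equation}
Put $\eps=e^{-sN}$, and fix $z\in\T$ with $r:=|z-\alpha|\notin\{0,\beta\}$. The matrix $X=z-A$ has $|\det X|=r^N$, so
\[
\frac1{2N}\log\det(XX^*+\eps^2I)=\log r+\frac1{2N}\sum\nolimits_j\log\big(1+\eps^2/s_j(X)^2\big).
\]
If $r>\beta$, all singular values are at least $r-\beta$, and the last term tends to $0$. If $r<\beta$, then $X$ differs by rank one from a circulant matrix with singular values at least $\beta-r$. So only the smallest singular value of $X$ contributes in the limit. The norm of $X^{-1}$ lies between $\beta^{N-1}/r^N$ and $N$ times this number. Hence the last term tends to $\max\{0,\log(\beta/r)-s\}$.

In both cases the left-hand side converges to $\log\max\{r,\beta e^{-s}\}$. It lies between $\log|z-\alpha|$ and $\log(2+|\alpha|+\beta)$, so dominated convergence and Theorem \ref{main} prove (\ref{cross}). The right-hand side of (\ref{cross}) tends to $h(a)$ as $s\to0$ and to $\log^+|\alpha|$ as $s\to\infty$.
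\end{example}

\begin{thebibliography}{99}

\bibitem{ACK} E. U. Atay, V. Chandrasekaran and V. Kostina, Rate-cost tradeoffs in nonlinear control, arXiv:2604.20369.

\bibitem{Awerbuch} B. Awerbuch, Complexity of network synchronization, J. ACM 32 (1985).

\bibitem{BPD} B. Bamieh, F. Paganini and M. Dahleh, Distributed control of spatially invariant systems, IEEE Trans. Automat. Control 47 (2002).

\bibitem{BR} D. Bertsekas and I. Rhodes, Recursive state estimation for a set-membership description of uncertainty, IEEE Trans. Automat. Control 16 (1971).

\bibitem{Brown} L. G. Brown, Lidskii's theorem in the type II case, in: Geometric Methods in Operator Algebras, Pitman Res. Notes Math. 123, 1986.

\bibitem{CCS1} F. Colonius, J. A. N. Cossich and A. J. Santana, Invariance pressure for control systems, arXiv:1706.03025.

\bibitem{CCS2} F. Colonius, J. A. N. Cossich and A. J. Santana, Bounds for invariance pressure, arXiv:1904.04768.

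\bibitem{CCS3} F. Colonius, J. A. N. Cossich and A. J. Santana, Controllability properties and invariance pressure for linear discrete-time systems, arXiv:1909.04382.

\bibitem{CS} W. Craig and B. Simon, Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices, Comm. Math. Phys. 90 (1983).

\bibitem{DMS} S. Demko, W. Moss and P. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984).

\bibitem{FK} B. Fuglede and R. Kadison, Determinant theory in finite factors, Ann. of Math. 55 (1952).

\bibitem{Gray} R. M. Gray, Information rates of autoregressive processes, IEEE Trans. Inform. Theory 16 (1970).

\bibitem{HS} U. Haagerup and H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, Math. Scand. 100 (2007).

\bibitem{JB} M. Jovanovi\'c and B. Bamieh, On the ill-posedness of certain vehicular platoon control problems, IEEE Trans. Automat. Control 50 (2005).

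\bibitem{Kawan} C. Kawan, Invariance Entropy for Deterministic Control Systems, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{KD} C. Kawan and J.-C. Delvenne, Network entropy and data rates required for networked control, arXiv:1409.6037.

\bibitem{KH} V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, IEEE Trans. Automat. Control 64 (2019).

\bibitem{LT} H. Li and A. Thom, Entropy, determinants, and $L^2$-torsion, arXiv:1202.1213.

\bibitem{LSW} D. Lind, K. Schmidt and T. Ward, Mahler measure and entropy for commuting automorphisms of compact groups, Invent. Math. 101 (1990).

\bibitem{MS} A. Matveev and A. Savkin, Multirate stabilization of linear multiple sensor systems via limited capacity communication channels, SIAM J. Control Optim. 44 (2005).

\bibitem{NE} G. Nair and R. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. 43 (2004).

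\bibitem{NEMM} G. Nair, R. Evans, I. Mareels and W. Moran, Topological feedback entropy and nonlinear stabilization, IEEE Trans. Automat. Control 49 (2004).

\bibitem{Ord} O. Ordentlich, G. Tabak, P. Hanumolu, A. Singer and G. Wornell, A modulo-based architecture for analog-to-digital conversion, IEEE J. Sel. Top. Signal Process. 12 (2018).

\bibitem{Smyth} C. J. Smyth, On measures of polynomials in several variables, Bull. Austral. Math. Soc. 23 (1981).

\bibitem{Sniady} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193 (2002).

\bibitem{TM} S. Tatikonda and S. Mitter, Control under communication constraints, IEEE Trans. Automat. Control 49 (2004).

\bibitem{TE} L. N. Trefethen and M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

\bibitem{WMD} Y.-S. Wang, N. Matni and J. Doyle, A system-level approach to controller synthesis, IEEE Trans. Automat. Control 64 (2019).

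\end{thebibliography}

\end{document}
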